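# A Sharp Asymptotic Law for Convex-Hull Coverage of Uniformly Controllable LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal tradeoff between the number of recorded trajectories and the covering factor that scales the tube in simplex-constrained data-driven predictive control. We consider affine linear parameter-varying (LPV) systems that are controllable in a fixed number of steps under every scheduling sequence. The constraints are compact and convex, with the origin in their interior. Suppose that $q$ admissible noise-free trajectories of length $L$ are stored with their negatives, and that $q$ is superlinear and subexponential in $L$. The least achievable factor by which their convex hull must be scaled to contain all admissible lifted trajectories is then asymptotic to $\sqrt{d_L/(2\log(q/d_L))}$, where $d_L$ is the rank in the LPV fundamental lemma. To leading order, neither the system matrices nor the shapes of the constraints matter. Plant-dependent D-optimal experiments attain this value, also under bounded, independent, symmetric measurement noise. For noisy data and predictions with bounded residuals, a rank test on the unit circle decides whether the same order is attainable or the factor grows at least linearly in $L$ for any amount of data.

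## 1. Introduction

Direct data-driven predictive control builds its predictions from recorded trajectories [1]. For linear time-invariant (LTI) systems, this is justified by Willems' fundamental lemma [2]. The lemma has been extended to several experiments [3] and to LPV systems [4], and quantitative versions bound the singular values of the data matrix [5,6]. These results concern the linear span of the data, for which a number of columns proportional to the horizon is enough.

With noisy data, the $\ell_1$ norm of the coefficient vector bounds the prediction mismatch. Wang and Angeli therefore restrict the coefficients to the unit simplex for LTI systems [7], and to a simplex scaled by a factor $\bar\alpha$ for LPV systems [8]. In [8], the offline part of the tube is proportional to $\bar\alpha$. Recursive feasibility is certified by requiring the scaled convex hull of the data to cover the admissible one-step continuations. Conditions are given there for a finite factor to exist, and Fig. 1 of [8] shows certified factors decreasing as columns are added. It is natural to ask for the best possible curve in such a figure: *how small can the covering factor be for a given horizon and number of experiments?*

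The closest results come from convex geometry. For the Euclidean ball in dimension $d$, the best factor with $q$ vertices has order $\sqrt{d/\log(q/d)}$ [9–11], and Jones and McPartlon [12] obtained the sharp constant over a wide range of $q$. Random sign vectors cover the cube with a factor of this order, with unspecified constants [13,14]. For general symmetric bodies, Barvinok [15] used John's decomposition to obtain a factor $O(\sqrt{d/k})$ with $O(d^k)$ vertices. The dimension alone does not determine the answer, since a cross-polytope is covered exactly by $2d$ points. These results therefore leave the question open for constrained trajectory sets, whose shape depends on the dynamics.

We show that, for uniformly controllable systems and long horizons, the dimension does determine the answer. With noise-free data, negatives included, and $L\ll q\le e^{o(L)}$, the optimal factor is asymptotic to

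$$
\Phi(L,q):=\sqrt{\frac{d_L}{2\log(q/d_L)}},\qquad d_L=\bigl(n_u+n_p(n_x+n_u)\bigr)(L-1)+n_x. \tag{1}
$$

There are three contributions. First, we prove this law for Cartesian powers of an arbitrary compact set and transfer it to constrained LPV trajectories, with LTI systems as a special case. It follows that a bounded factor requires exponentially many experiments, and that covering only the exact continuations saves nothing to leading order. Second, we show that noisy columns reproduce every exact trajectory with the same factor when the noise is bounded, independent and symmetric. Third, for predictions with bounded residuals, we show that the only obstruction to the order (1) under such noise is an undamped mode that does not depend on the scheduling.

The proofs use several known tools. These are the Kiefer–Wolfowitz theorem [16], Maurey's sampling argument [17] (compare the unbiased quantizers of [18]), and the passage from half-space probabilities to random convex hulls [19–21]. The additional work is to retain the leading constant, both in these steps and across the dynamics.

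Section 2 formulates the problem. Section 3 proves the coverage results, Section 4 applies them to two plants, and Section 5 discusses their scope.

## 2. Preliminaries

After fixing notation, we describe the system class in Section 2.2 and define the covering factor in Section 2.3.

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, logarithms are natural, and $\oplus$ is the Minkowski sum. We write $\operatorname{co}$ for the convex hull and set $\operatorname{aco}(\mathcal S):=\operatorname{co}(\mathcal S\cup-\mathcal S)$. For a matrix, $\operatorname{aco}(H):=\{Hg\mid\|g\|_1\le1\}$. Time intervals consist of integers. The relation $a\sim b$ means $a/b\to1$. Constants $C$ may change from line to line but never depend on $L$ or $q$.

### 2.2 Problem Setup

Consider

$$
x_{k+1}=A(p_k)x_k+B(p_k)u_k,\qquad \hat x_k=x_k+w_k, \tag{2}
$$

where $A(p)=A_0+\sum_{i=1}^{n_p}p_iA_i$ and $B(p)=B_0+\sum_{i=1}^{n_p}p_iB_i$. The scheduling set $\mathbb P$ is compact and has affine hull $\mathbb R^{n_p}$, which can always be arranged by reparametrization. The sets $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal U\subset\mathbb R^{n_u}$ are compact and convex, with the origin in their interiors. A sequence is *$\rho$-admissible* if it takes values in $\rho\mathcal X\times\rho\mathcal U\times\mathbb P$, and *admissible* if this holds with $\rho=1$.

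**Assumption 1.** There is $\nu\ge1$ such that, for every scheduling sequence in $\mathbb P^\nu$, the map $(u_0,\dots,u_{\nu-1})\mapsto x_\nu$ with $x_0=0$ is onto.

The *transfer* from $x$ to $x'$ under a given scheduling is the $\nu$-step trajectory that joins them with the minimum-norm input. It is linear in $(x,x')$. By compactness of $\mathbb P^\nu$, its states and inputs are bounded by $C(\|x\|+\|x'\|)$.

The noise satisfies $\|w_k\|\le\epsilon$, where $\epsilon\ge0$. The next assumption is used only for upper bounds.

**Assumption 2.** The noise samples are independent copies of $\epsilon\xi$ and are independent of the chosen experiments. The vector $\xi$ has a fixed symmetric distribution with $\|\xi\|\le1$ and nonsingular covariance.

Asymptotic statements refer to an arbitrary sequence of pairs $(L,q)$ with

$$
q/L\to\infty,\qquad (\log q)/L\to0. \tag{3}
$$

In this regime $\Phi\to\infty$, and multiplying $q$ by a constant changes $\Phi$ by a factor $1+o(1)$.

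### 2.3 Data-driven Representation

Let $n:=L-1$. The *lift* of a sequence with states $x_0,\dots,x_n$ is $\zeta=\operatorname{col}(u,x,u^p,x^p)$, where $u^p_\ell=p_\ell\otimes u_\ell$ and $x^p_\ell=p_\ell\otimes x_\ell$ for $0\le\ell<n$. For any vector of this size, define the residuals

$$
R_\ell\zeta:=x_{\ell+1}-A_0x_\ell-B_0u_\ell-[A_1\cdots A_{n_p}]x^p_\ell-[B_1\cdots B_{n_p}]u^p_\ell .
$$

Let $\mathscr T_L$ be their common kernel. Its free coordinates are $x_0$ and the triples $(u_\ell,u^p_\ell,x^p_\ell)$. Hence its dimension is $d_L=mn+n_x$, where $m:=n_u+n_p(n_x+n_u)$.

We use three target sets:

- $\mathfrak B_L$ consists of the lifts of admissible trajectories of (2).
- $\mathfrak R_L\subseteq\mathfrak B_L$ consists of those that start and end at rest, that is, $x_0=x_{n-1}=x_n=0$ and $u_{n-1}=0$.
- $\mathfrak B_L^\delta\supseteq\mathfrak B_L$ consists of the lifts of admissible sequences with $\|R_\ell\zeta\|\le\delta$ for all $\ell$.

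A *dictionary* $\hat H$ has as its columns the measured lifts of $q$ admissible trajectories. Each column is thus an element of $\mathfrak B_L$ plus a noise vector $\operatorname{col}(0,w,0,w^p)$. Its *covering factor* for a target $\mathcal K$ is

$$
\alpha(\hat H,\mathcal K):=\inf\{\alpha>0\mid\mathcal K\subseteq\alpha\operatorname{aco}(\hat H)\}.
$$

This is the least simplex scaling for $[\hat H\ \ {-\hat H}]$, the form used in the example of [8]. Lower bounds on it remain valid if the negatives are omitted.

**Remark 1.** The target in [8] consists of shifted predictions completed by the terminal feedback. We read the prediction domain as it is used in the recursive feasibility proof there: it is defined by the tightened constraints, the terminal constraint and the product identities. Take $\mathcal X,\mathcal U$ to be the tightened sets. Every element of $\mathfrak R_L$ is then a continuation, of the prediction obtained by prepending a zero sample and deleting the last one. The continuations with zero residual therefore form a set between $\mathfrak R_L$ and $\mathfrak B_L$.

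If experiments may be $\rho$-admissible, then $\hat H/\rho$ is a dictionary with noise level $\epsilon/\rho$, and all factors below are divided by $\rho$.

**Lemma 1.** Under Assumption 1, $\operatorname{span}\mathfrak B_L=\mathscr T_L$.

*Proof.* Consider a linear functional of the free coordinates that vanishes on $\mathfrak B_L$. By scaling, it vanishes on the lifts of all trajectories. Suppose that $\ell$ is the last time at which its term $a^\top u_\ell+p_\ell^\top Fu_\ell+p_\ell^\top Gx_\ell$ has a nonzero coefficient.

Every $x$ occurs as $x_\ell$ on some trajectory: use a transfer from the origin and discard any samples at negative times. Fixing the past shows that $a^\top u+p^\top Fu+p^\top Gx$ is constant in $(u,p)\in\mathbb R^{n_u}\times\mathbb P$ for each $x$. Since $\mathbb P$ spans affinely, $a$, $F$ and $G$ vanish, a contradiction. The functional thus depends only on $x_0$, and so it is zero. ∎

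The next lemma switches a trajectory on or off with arbitrarily small constraint violation.

**Lemma 2.** Under Assumption 1, for each $\gamma>0$ there is $\tau\ge\nu$ with the following property. Every admissible trajectory $\omega$ on $[0,\tau]$ is a sum $\omega^\uparrow+\omega^\downarrow$ of two $(1+\gamma)$-admissible trajectories with the same scheduling, where $\omega^\uparrow$ starts at the origin and $\omega^\downarrow$ ends there.

*Proof.* Let $\tau=J\nu$. For $1\le j\le J$, let $\omega^j$ rest until time $(j-1)\nu$, transfer to $x_{j\nu}$, and then follow $\omega$. Outside its transfer window, each sample $(x_\ell,u_\ell)$ of $\omega^j$ is zero or equals that of $\omega$. Inside the window, the samples of $\omega^j$ and $\omega-\omega^j$ lie in $C(\mathcal X\times\mathcal U)$, with $C$ independent of $J$.

The windows are disjoint. By convexity, $\omega^\uparrow:=J^{-1}\sum_j\omega^j$ and $\omega^\downarrow:=\omega-\omega^\uparrow$ are $(1+C/J)$-admissible. Take $J\ge C/\gamma$. ∎

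## 3. Optimal Convex-Hull Coverage

Section 3.1 treats sets made of independent blocks. Section 3.2 derives the law for trajectories, and Section 3.3 allows residuals.

### 3.1 Coverage of Product Sets

We rely on two classical results.

**Lemma 3** (Kiefer–Wolfowitz [16]). Let $\mathcal S\subset\mathbb R^r$ be compact with affine hull $\mathbb R^r$. There is a finitely supported probability measure $\mu$ on $\mathcal S$, with mean $c$ and covariance $\Sigma\succ0$, such that $\phi(y):=\Sigma^{-1/2}(y-c)$ satisfies $\|\phi(y)\|^2\le r$ for all $y\in\mathcal S$.

Here $\mu$ is a D-optimal design for the regressor $\operatorname{col}(1,y)$. The statement is also a form of John's ellipsoid theorem.

**Lemma 4** ($\varepsilon$-net theorem [22,23]). There is an absolute constant $C$ such that the following holds for $\pi,\beta\in(0,1)$. Suppose that
$$q\pi\ge C\bigl((D+1)\log(2/\pi)+\log(2/\beta)\bigr).$$
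Then, with probability at least $1-\beta$, a sample of $q$ independent points from a distribution on $\mathbb R^D$ meets every closed half-space of probability at least $\pi$.

Throughout this subsection, $r\ge1$ is fixed, $b$ is the number of blocks, and

$$
\lambda:=\log(q/b)\to\infty,\qquad \lambda/b\to0.
$$

**Proposition 1.** Let $\mathcal S$ be as in Lemma 3. Let $v^1,\dots,v^q\in(\mathbb R^r)^b$ have all their blocks within distance $\sigma$ of $\mathcal S$. If $\mathcal S^b\subseteq\alpha\operatorname{aco}\{v^1,\dots,v^q\}$, then

$$
\bigl(1+\sigma\|\Sigma^{-1/2}\|\bigr)\alpha\ge(1-o(1))\sqrt{rb/(2\lambda)},
$$

uniformly in $\sigma$ and the vectors $v^i$.

*Proof.* Put $d:=rb$ and $\kappa:=1+\sigma\|\Sigma^{-1/2}\|$, and apply $\phi$ blockwise. Each block of $\phi(v^i)$ has norm at most $\kappa\sqrt r$.

We first remove the mean. Let $\Pi$ be the orthogonal projection that subtracts the average block from every block. If $y=\sum_ig_iv^i$, then $\phi(y)-\sum_ig_i\phi(v^i)$ has identical blocks, so
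$$\Pi\phi(y)=\sum_ig_i\Pi\phi(v^i).$$
For $y\in\mathcal S^b$, the average block of $\phi(y)$ has $\ell_1$ norm at most $r$.

Let $\mathcal V$ consist of the vectors $\pm\Pi\phi(v^i)/\kappa$ and $\pm\sqrt r\,(e_s,\dots,e_s)$, where $e_1,\dots,e_r$ is the standard basis. It has at most $N:=2(q+r)$ elements. Each has squared norm at most $d$ and blocks of norm at most $2\sqrt r$. Moreover,

$$
\phi(\mathcal S)^b\subseteq a\operatorname{co}\mathcal V\qquad\text{for all }a\ge\kappa\alpha+\sqrt r. \tag{4}
$$

Fix such an $a$ and an integer $k\ge1$ with $\theta:=k/a^2\le1$. Let $X$ have independent blocks $X_j$, each distributed as the image of $\mu$ under $\phi$. Given $X$, use (4) to draw $V^1,\dots,V^k\in\mathcal V$ independently with mean $X/a$, and set $S:=a^{-1}\sum_iV^i$. Then $\mathbb E[S\mid X]=\theta X$, and

$$
\mathbb E\langle X,S\rangle=\theta d,\qquad \mathbb E\|S\|^2\le(\theta+\theta^2)d,\qquad \mathbb E\|S_j\|^3\le C\theta^{3/2}. \tag{5}
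$$

For the last bound, $S_j-\theta X_j$ is a sum of $k$ conditionally independent centered vectors of norm at most $4\sqrt r/a$. Its fourth moment is therefore at most $3k^2(4\sqrt r/a)^4=C\theta^2$. All constants here depend only on $r$.

The block $X_1$ is centered and bounded and has identity covariance. Its log-moment generating function $\Lambda$ has bounded third derivatives, so
$$\Lambda(t)\le\tfrac12\|t\|^2+C\|t\|^3.$$
Define $G(X,s):=\langle X,s\rangle-\sum_j\Lambda(s_j)$. Then $\mathbb Ee^{G(X,s)}=1$ for each fixed $s$, and $S$ takes at most $\binom{N+k-1}{k}$ values. Jensen's inequality gives

$$
\mathbb EG(X,S)\le\log\mathbb Ee^{G(X,S)}\le\log\binom{N+k-1}{k}\le k\log(e+eN/k).
$$

On the other hand, (5) gives $\mathbb EG(X,S)\ge\frac12\theta d(1-C\sqrt\theta)$. Hence

$$
\log(e+eN/k)\ge\frac{d}{2a^2}\bigl(1-C\sqrt\theta\bigr). \tag{6}
$$

Suppose that the proposition fails. Since $d/\lambda\to\infty$, there is a fixed $\eta\in(0,1)$ such that $a=(1-\eta)\sqrt{d/(2\lambda)}$ is allowed in (4) along a subsequence. Choose $\theta_0\in(0,1)$ with $C\sqrt{\theta_0}\le\eta$, and let $k=\lfloor\theta_0a^2\rfloor$. Then $k$ has order $b/\lambda$, so the left side of (6) is $\lambda+O(\log\lambda)$. The right side is at least $\lambda/(1-\eta)$, a contradiction. ∎

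The matching upper bound allows unequal blocks and additive noise.

**Proposition 2.** Let $X_1,\dots,X_b$ be independent centered vectors with identity covariance and $\|X_j\|^2\le r$. Let
$$V=c+\sum_jM_jX_j+W\in\mathbb R^D,$$
where $D=O(b)$, $c$ and $M_j$ are deterministic, and $W$ is symmetric conditionally on $(X_j)_j$. Fix $\eta>0$. With probability tending to one, independent copies $V^1,\dots,V^q$ satisfy

$$
\Bigl\{c+\sum_jM_jy_j\Bigm|\|y_j\|^2\le r\ \ \forall j\Bigr\}\subseteq(1+\eta)\sqrt{\frac{rb}{2\lambda}}\ \operatorname{aco}\{V^1,\dots,V^q\}.
$$

*Proof.* Let $t:=(1+\eta)^{-1}\sqrt{2\lambda/(rb)}$. Since $t\to0$, we may assume $tr\le1/2$. Fix $y=(y_j)_j$ with $\|y_j\|^2\le r$, and put $z(y):=c+t\sum_jM_jy_j$. We bound from below the probability of a half-space $\{v\mid\langle f,v-z(y)\rangle\ge0\}$.

Define a probability measure $\mathsf Q$ by the density $e^Z$, where

$$
Z:=\sum_j\log\bigl(1+t\langle y_j,X_j\rangle\bigr).
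$$

Each factor of the density lies in $[1/2,3/2]$. Under $\mathsf Q$, the blocks $X_j$ are independent with means $ty_j$.

Let $a_j:=M_j^\top f$, $F_j:=\langle a_j,X_j-ty_j\rangle$ and $F:=\sum_jF_j$. Then
$$|F_j|\le2\sqrt r\,\|a_j\|,\qquad \mathbb E_{\mathsf Q}F_j^2\ge\tfrac12\|a_j\|^2.$$
Thus $\mathbb E_{\mathsf Q}F_j^4\le8r(\mathbb E_{\mathsf Q}F_j^2)^2$. By independence, the centered sum $F$ satisfies the same inequality. The Cauchy–Schwarz and Hölder inequalities now give

$$
\mathsf Q(F\ge0)\ge\frac{(\mathbb E_{\mathsf Q}|F|)^2}{4\,\mathbb E_{\mathsf Q}F^2}\ge\frac{(\mathbb E_{\mathsf Q}F^2)^2}{4\,\mathbb E_{\mathsf Q}F^4}\ge\frac1{32r}.
$$

The final bound is trivial if $F\equiv0$.

For $|s|\le1/2$, we have $(1+s)\log(1+s)\le s+s^2/2+|s|^3$ and $|\log(1+s)|\le2|s|$. Since $\mathbb E\langle y_j,X_j\rangle^2\le r$, it follows that

$$
\mathbb E_{\mathsf Q}Z\le\tfrac12rbt^2(1+2rt),\qquad \operatorname{Var}_{\mathsf Q}Z\le6rbt^2.
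$$

By Chebyshev's inequality, $Z$ exceeds its mean by more than $20rt\sqrt b=O(\sqrt\lambda)$ with $\mathsf Q$-probability at most $1/(64r)$. Therefore

$$
\Pr(F\ge0)=\mathbb E_{\mathsf Q}\bigl[e^{-Z}\mathbf 1_{F\ge0}\bigr]\ge\frac1{64r}\exp\Bigl(-\frac{(1+o(1))\lambda}{(1+\eta)^2}\Bigr).
$$

Now $\langle f,V-z(y)\rangle=F+\langle f,W\rangle$, so conditional symmetry of $W$ costs at most a factor of two. Eventually, uniformly in $f$ and $y$, the half-space has probability at least $\pi:=e^{-\lambda/(1+\eta)}$.

Since $q\pi=be^{\eta\lambda/(1+\eta)}\gg b\lambda$, Lemma 4 applies with $\beta=e^{-b}$. With probability at least $1-e^{-b}$, the sample meets all these half-spaces. By separation, its convex hull then contains every $z(y)$. Finally,

$$
c+\sum_jM_jy_j=\frac{1+t}{2t}\,z(y)-\frac{1-t}{2t}\,z(-y),
$$

and the absolute values of the two coefficients sum to $1/t$. ∎

Together with Lemma 3, the two propositions show that the optimal factor for covering $\mathcal S^b$ by $q$ of its points and their negatives is asymptotic to $\sqrt{rb/(2\lambda)}$. No convexity or symmetry of $\mathcal S$ is needed.

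### 3.2 The Coverage Law

Lemma 2 allows trajectories to be compared with products of long blocks, at a loss that can be made arbitrarily small. This yields the main result.

**Theorem 1.** Suppose that Assumption 1 and (3) hold, and fix $\eta\in(0,1)$.

(a) There is $C_\eta$, independent of $\epsilon$, such that eventually every dictionary with $q$ columns satisfies
$$
\alpha(\hat H,\mathfrak R_L)\ge\frac{1-\eta}{1+C_\eta\epsilon}\,\Phi(L,q).
$$

(b) Under Assumption 2, for any $\epsilon\ge0$, a suitable random choice of $q$ admissible experiments, depending on the plant, gives
$$
\alpha(\hat H,\mathfrak B_L)\le(1+\eta)\Phi(L,q)
$$
with probability tending to one.

In particular, for noise-free data and any targets with $\mathfrak R_L\subseteq\mathcal K_L\subseteq\mathfrak B_L$,

$$
\inf_{\hat H}\alpha(\hat H,\mathcal K_L)\sim\sqrt{\frac{d_L}{2\log(q/d_L)}}. \tag{7}
$$

*Proof.* Fix $\gamma>0$, take $\tau$ from Lemma 2, and fix an integer $P>2\tau$.

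(a) Put $T:=P-2\tau$ and $b:=\lfloor(n-1)/P\rfloor$. Restrict the admissible trajectories on $[0,P]$ to $[\tau,P-\tau]$, and let $\mathcal S$ be the set of lifts of these restrictions. It is compact and contains zero. Every trajectory on the shorter interval can be extended by transfers and then scaled to be admissible. By Lemma 1, the affine hull of $\mathcal S$ is therefore $\mathscr T_{T+1}$, of dimension $r=mT+n_x$.

Let $\Gamma$ extract the $b$ windows $[(j-1)P+\tau,\,jP-\tau]$ from a lifted vector and project each orthogonally onto $\mathscr T_{T+1}$. Then

$$
\Gamma\mathfrak B_L\subseteq\mathcal S^b\subseteq(1+\gamma)\Gamma\mathfrak R_L. \tag{8}
$$

The first inclusion is immediate. For the second, choose for each block an admissible trajectory on $[0,P]$ that generates it. Using Lemma 2, replace its first $\tau$ steps by their part $\omega^\uparrow$ and its last $\tau$ steps by their part $\omega^\downarrow$. The resulting trajectories start and end at the origin. Concatenate them and pad with zeros.

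The blocks of each column of $\Gamma\hat H$ lie within distance $C\epsilon$ of $\mathcal S$, where $C$ depends on $T$. By (8) and Proposition 1,

$$
(1+\gamma)(1+C\epsilon)\,\alpha(\hat H,\mathfrak R_L)\ge(1-o(1))\sqrt{\frac{rb}{2\log(q/b)}}\ge(1-o(1))\sqrt{\frac TP}\,\Phi.
$$

Choose $\gamma$ small and then $P$ large.

(b) For $I=[s,s']\subseteq[0,n]$, let $\mathfrak B(I)\subseteq\mathfrak B_L$ consist of the lifts of admissible trajectories that rest outside $I$. Precisely, we require:

- $u_\ell=0$ for $\ell\notin[s,s'-1]$;
- $x_\ell=0$ for $\ell\le s$, if $s>0$;
- $x_\ell=0$ for $\ell\ge s'$, if $s'<n$.

This set is compact and has dimension at most $m(s'-s)+n_x$. A lift does not depend on the scheduling at times where the state and input vanish. Concatenating the scheduling sequences therefore gives

$$
\bigoplus_j\mathfrak B(I_j)\subseteq\mathfrak B_L\quad\text{if the intervals }I_j\text{ share at most endpoints.} \tag{9}
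$$

Let $b:=\lceil n/P\rceil$. For $n\ge P^2$, choose $0=t_0<\dots<t_b=n$ with all gaps equal to $P-1$ or $P$. Put $I_j:=[t_{j-1},t_j]$ and, for $j<b$, $I'_j:=[t_j-\tau,t_j+\tau]$. We claim that

$$
\mathfrak B_L\subseteq(1+\gamma)\Bigl(\bigoplus_{j\le b}\mathfrak B(I_j)\ \oplus\ \bigoplus_{j<b}\mathfrak B(I'_j)\Bigr). \tag{10}
$$

Given an admissible trajectory $\omega$, apply Lemma 2 to both halves of $I'_j$. Let $\psi_j$ equal $\omega^\uparrow$ on the left half, $\omega^\downarrow$ on the right half, and zero elsewhere. Both parts have state $x_{t_j}$ at time $t_j$, so $\psi_j$ is a trajectory. The remainder $\omega-\sum_j\psi_j$ is $(1+\gamma)$-admissible and has zero state at $t_1,\dots,t_{b-1}$. It thus splits into trajectories on the intervals $I_j$, which proves (10).

Apply Lemma 3 to each $\mathfrak B(I_j)$ within its affine hull, and fix a scheduling sequence for each support point. Draw one point independently from each design and add them. By (9), the sum is an admissible experiment. Its measured lift has the form required in Proposition 2, with $r=mP+n_x$. By Lemma 3, the set covered in that proposition contains $\bigoplus_j\mathfrak B(I_j)$.

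Use $\lfloor q/2\rfloor$ such experiments. Construct the remaining ones in the same way from the intervals $I'_j$, with $r=2m\tau+n_x$. By (10) and Proposition 2, with probability tending to one,

$$
\alpha(\hat H,\mathfrak B_L)\le(1+o(1))(1+\gamma)^2\Bigl(\sqrt{\frac{mP+n_x}{mP}}+\sqrt{\frac{2m\tau+n_x}{mP}}\Bigr)\Phi.
$$

Again choose $\gamma$ small and then $P$ large. Equation (7) follows from (a) and (b) with $\epsilon=0$. ∎

Inverting the law gives the amount of data needed for a prescribed factor.

**Corollary 1.** Suppose that Assumption 1 holds.

(a) Let $\mathfrak R_L\subseteq\mathcal K_L\subseteq\mathfrak B_L$, $\bar\alpha\to\infty$ and $\bar\alpha^2=o(L)$. The least number of noise-free experiments that cover $\mathcal K_L$ with factor $\bar\alpha$ is
$$
d_L\exp\Bigl((1+o(1))\frac{d_L}{2\bar\alpha^2}\Bigr).
$$

(b) For fixed $\bar\alpha$ and $\epsilon$, there is $c>0$ such that, for large $L$, every dictionary with $\alpha(\hat H,\mathfrak R_L)\le\bar\alpha$ has at least $e^{cL}$ columns.

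*Proof.* For (a), the numbers $q_\pm:=\lceil d_L\exp((1\pm\eta)d_L/(2\bar\alpha^2))\rceil$ satisfy (3). By (7), eventually $q_+$ columns suffice and $q_-$ do not. Adding columns never increases the factor, so the least number lies between them.

If (b) failed, there would be dictionaries with bounded factor and $\log q=o(L)$ along a subsequence. Repeat columns so that $q\ge L^2$. Theorem 1(a) then contradicts $\Phi\to\infty$. ∎

**Remark 2.** The tube in [8] contains $\bar\alpha$ times the noise set, so a fixed nonzero noise set imposes an upper bound on $\bar\alpha$. Suppose that the tightened constraints contain a fixed neighborhood of the origin and that experiments stay in a fixed bounded region. Under Assumption 1, Remark 1 and Corollary 1(b) show that the coverage certificate requires exponentially many columns in $L$. Each column is a variable of the online quadratic program.

### 3.3 Predictions With Residuals

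A predictor built from noisy data also generates sequences with nonzero residuals. If the column residuals lie in the interior of a convex set $\mathcal D$, a simplex scaled by $\bar\alpha$ cannot produce residuals on the boundary of $\bar\alpha\mathcal D$. We therefore fix the residual bound $\delta$ independently of $\bar\alpha$. The numerical study in [8] also restricts the residuals.

The cost of covering $\mathfrak B_L^\delta$ is governed by the condition

$$
\operatorname{rank}\,[\,zI-A_0\ \ A_1\ \cdots\ A_{n_p}\,]=n_x\qquad\text{for all }z\in\mathbb C,\ |z|=1. \tag{11}
$$

It fails exactly when there are $h\ne0$ and $|z|=1$ with $h^*A(p)=zh^*$ for all $p\in\mathbb P$. For an LTI plant, this means an eigenvalue on the unit circle.

**Theorem 2.** Suppose that Assumption 1 holds, and fix $\epsilon,\delta,\eta>0$. There are constants $C,\delta_0>0$, independent of these three numbers, with the following properties.

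(a) If (11), Assumption 2 and (3) hold, a suitable random choice of $q$ admissible experiments gives
$$
\alpha(\hat H,\mathfrak B_L^\delta)\le(1+\eta)\bigl(1+C\delta+C\delta/\epsilon\bigr)\Phi(L,q)
$$
with probability tending to one.

(b) If (11) fails, then for $L>\nu+2$ every dictionary, of any size, satisfies
$$
\alpha(\hat H,\mathfrak B_L^\delta)\ge\frac{\min\{\delta,\delta_0\}}{4\epsilon}\,(L-\nu-2).
$$

*Proof.* Fix a scheduling sequence and vectors $\Delta_\ell$ with $\|\Delta_\ell\|\le\delta$. For each $\ell$, take the sequence that rests through time $\ell$, jumps to $x_{\ell+1}=\Delta_\ell$, and then transfers to the origin. Near the end of the horizon, extend the scheduling arbitrarily and truncate the transfer. At most $\nu$ of these sequences are nonzero at any time. The lift $\zeta_\Delta$ of their sum therefore satisfies

$$
R_\ell\zeta_\Delta=\Delta_\ell,\qquad\|\zeta_\Delta\|_\infty\le C\delta. \tag{12}
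$$

(a) Let $\mathcal Q$ be the unit $\ell_\infty$ ball of the lifted space, and let $\mathcal Q_x$ be its subset with $u=0$ and $u^p=0$. From an element of $\mathfrak B_L^\delta$, subtract the vector $\zeta_\Delta$ with the same scheduling and residuals. This gives
$$\mathfrak B_L^\delta\subseteq(1+C\delta)\mathfrak B_L\oplus C\delta\mathcal Q.$$
By Lemma 5 in Appendix A, it follows that

$$
\mathfrak B_L^\delta\subseteq(1+C\delta)\operatorname{co}\mathfrak B_L\oplus C\delta\mathcal Q_x. \tag{13}
$$

Use half of the experiments to cover $\mathfrak B_L$ as in Theorem 1(b). In the other half, keep the plant at rest and draw each $p_\ell$ independently and uniformly from $n_p+1$ affinely independent points of $\mathbb P$.

The state coordinates of these columns form independent blocks $\epsilon\operatorname{col}(\xi_\ell,p_\ell\otimes\xi_\ell)$, followed by the last block $\epsilon\xi_n$. After division by $\epsilon$, the blocks are centered and bounded and have fixed nonsingular covariances. Normalize the covariances and apply Proposition 2 with $b=L$, $c=0$ and $W=0$. With probability tending to one,
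$$\mathcal Q_x\subseteq(C/\epsilon)\,\Phi\operatorname{aco}(\hat H).$$
Substitution in (13) proves (a).

(b) Choose $\|h\|=1$ and $|z|=1$ with $h^*A(p)=zh^*$ for all $p$, and define

$$
F(\zeta):=\sum_{\ell=0}^{n-1}z^{-\ell-1}h^*R_\ell\zeta .
$$

A measured column has residuals $w_{\ell+1}-A(p_\ell)w_\ell$. On such a column, $F$ telescopes to $z^{-n}h^*w_n-h^*w_0$. Hence $|F|\le2\epsilon$ on $\operatorname{aco}(\hat H)$.

By (12), there is $\delta_0>0$ such that $\zeta_\Delta\in\mathfrak B_L^\delta$ whenever all $\|\Delta_\ell\|\le\delta':=\min\{\delta,\delta_0\}$. Let $k:=L-\nu-2$ and consider the unit vectors $z^{-\ell-1}h^*$ for $\ell<k$. Either their real parts or their imaginary parts have norms summing to at least $k/2$. Align $\Delta_\ell$ with those parts, with norm $\delta'$, and set $\Delta_\ell=0$ for $\ell\ge k$. Then $|F(\zeta_\Delta)|\ge\delta'k/2$, which proves (b). ∎

The order in Theorem 2(a) is optimal by Theorem 1(a). The sequence constructed for Theorem 2(b) starts and ends at rest, so the obstruction also applies to continuations with residuals bounded by $\delta$.

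## 4. Examples

Consider first the inverted oscillator of [8], with

$$
A(p)=\begin{bmatrix}1&T_s\\T_s(k_0+k_1p)&1-T_sc_d\end{bmatrix},\qquad B=\begin{bmatrix}0\\T_s\end{bmatrix},\qquad\mathbb P=[-1,1].
$$

Since $\det[A(p)B\ \ B]=T_s^3\ne0$, Assumption 1 holds with $\nu=2$. The left kernel of $A_1$ is spanned by $[1\ \ 0]$, which is not a left eigenvector of $A_0$, so (11) holds as well. Here $m=4$, and the experiments in [8] may be $4$-admissible. The optimal noise-free factor for $\mathfrak B_L$ is therefore asymptotic to

$$
\sqrt{\frac{L}{8\log(q/L)}}.
$$

To leading order in the exponent, halving the factor requires raising $q/L$ to the fourth power.

The simulation in [8] uses a scheduling signal of period five, so only five previews occur. For one fixed preview, the sets $\mathfrak B(I)$ have dimension at most $n_u(s'-s)+n_x$. Apply the proof of Theorem 1(b) to each preview, using $\lfloor q/5\rfloor$ columns. This covers the corresponding trajectories with $m=4$ replaced by $n_u=1$. Asymptotically, covering arbitrary scheduling thus requires at least twice the factor needed for the periodic signal.

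The second example shows that Assumption 1 cannot be replaced by stability and the rank condition. Let

$$
x_{k+1}=p_kx_k,\qquad B=0,\qquad\mathbb P=[0,\tfrac12],\qquad\mathcal X=\mathcal U=[-1,1].
$$

Every value of $x_\ell$ occurs on some trajectory, so the conclusion of Lemma 1 still holds, with $m=3$. Each lift is the sum of a free response and an input part.

The free response is linear in $x_0$ and affine in each $p_\ell$. It therefore lies in the absolute convex hull of the $L$ responses with $x_0=1$ and $p=(\frac12,\dots,\frac12,0,\dots,0)$. The input part ranges over a Cartesian power of the planar set $\{(u,pu)\mid u\in\mathcal U,\ p\in\mathbb P\}$. By Proposition 2, the optimal factor is at most $(\sqrt{2/3}+o(1))\Phi$, and (7) fails.

## 5. Conclusion

For uniformly controllable LPV systems, the rank in the fundamental lemma also determines the leading cost of convex-hull coverage. Spanning the behavior takes $d_L$ noise-free columns. Covering its constrained part with a factor $1\ll\bar\alpha\ll\sqrt L$ takes $d_L\exp((1+o(1))d_L/(2\bar\alpha^2))$ columns and their negatives. When noisy data must also cover bounded residuals, condition (11) separates the order (1) from growth that is at least linear in the horizon.

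The law is asymptotic and does not predict the factors reported in [8] at $L=10$. The experiments that attain it use knowledge of the plant, so they serve as a benchmark for practical data collection. With nonzero residuals, we have determined the optimal order under (11) and Assumption 2, but not the exact constant. The lower bounds concern targets that contain all admissible rest-to-rest trajectories. They do not restrict certificates based on smaller families, such as the tail-coverage condition of [7].

## Appendix A. Decomposition of bounded lifted vectors

**Lemma 5.** Under Assumption 1 and (11), there is $C$ such that $\mathcal Q\subseteq C\operatorname{co}\mathfrak B_L\oplus C\mathcal Q_x$ for all large $L$.

*Proof.* Let $G(z):=[\,zI-A_0\ \ {-A_1}\ \cdots\ {-A_{n_p}}\,]$. By (11), $G^*(GG^*)^{-1}$ is a smooth right inverse of $G$ on the unit circle. Its Fourier coefficients are absolutely summable, and they are real because $G(\bar z)=\overline{G(z)}$.

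Take $\zeta'\in\mathcal Q$, extend its residual sequence by zero, and apply the corresponding convolution. This gives sequences $e_\ell,e^p_\ell$, bounded by $C$, such that

$$
e_{\ell+1}-A_0e_\ell-[A_1\cdots A_{n_p}]e^p_\ell=R_\ell\zeta'.
$$

No product relation between $e$ and $e^p$ is required. Thus $\zeta:=\zeta'-\operatorname{col}(0,e,0,e^p)$ lies in $\mathscr T_L\cap C\mathcal Q$. It remains to show that $\zeta\in C\operatorname{co}\mathfrak B_L$.

Choose $0=t_0<\dots<t_b=n$ with gaps $2\nu$ or $2\nu+1$, and fix $\bar p\in\mathbb P$. Let $\zeta_j$ be the restriction of $\zeta$ to $[t_{j-1},t_j]$, and put $L_j:=t_j-t_{j-1}+1$. Lemma 1 and the inclusion $-\mathfrak B_{L_j}\subseteq C\mathfrak B_{L_j}$ give $\zeta_j\in C\operatorname{co}\mathfrak B_{L_j}$. The constant is uniform because only two lengths occur.

Define a linear extension map $E_j$ as follows. If $j>1$, prepend the lifted transfer from the origin to the initial state. If $j<b$, append the lifted transfer from the final state to the origin. Use the constant scheduling $\bar p$ for both transfers, and pad with zeros. Then $E_j$ maps $\mathfrak B_{L_j}$ into $C\mathfrak B(I_j^+)$, where $I_j^+:=[t_{j-1}-\nu,t_j+\nu]\cap[0,n]$. Hence $E_j\zeta_j\in C\operatorname{co}\mathfrak B(I_j^+)$.

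For $j<b$, let $\psi_j$ be the lift of the two transfers $0\to x_{t_j}\to0$ under $\bar p$, so that $-\psi_j\in C\mathfrak B([t_j-\nu,t_j+\nu])$. Comparing coordinates gives

$$
\zeta=\sum_{j\text{ odd}}E_j\zeta_j+\sum_{j\text{ even}}E_j\zeta_j+\sum_{j<b}(-\psi_j).
$$

Within each sum, the intervals share at most endpoints. Convex hulls commute with Minkowski sums, so (9) places each sum in $C\operatorname{co}\mathfrak B_L$. ∎
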